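# On the Size of Finite Countermodels for Guarded and Binary BDD Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarded theories, and BDD theories over binary signatures, are finitely controllable: a conjunctive query which they do not entail fails in some finite model. We determine how large this model may have to be, for a fixed theory of single-head rules, a fixed database and a query with $n$ atoms. For guarded theories of arity $w\ge 2$ the worst case is $2^{\Theta(n^{w-1})}$, and the lower bound holds already for inclusion dependencies. For binary BDD theories the worst case is $2^{\Theta(n)}$.

## 1 Introduction

Under the open-world assumption, a database instance $D$ and a theory $\mathcal T$, made of datalog rules and tuple generating dependencies (TGDs), stand for all the structures which contain $D$ and satisfy $\mathcal T$. A conjunctive query $Q$ is *entailed*, written $D,\mathcal T\models Q$, if it holds in all of them. A structure of this kind in which $Q$ fails is a *countermodel*. The theory is *finitely controllable* (FC) if, for each $D$, every query which is not entailed has a finite countermodel.

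Rosati [17] proved FC for inclusion dependencies, and Bárány, Gottlob and Otto [3] proved it for guarded theories. It also holds for frontier-guarded theories [2, 4] and for sticky ones [9]. Gogacz and Marcinkowski [8] conjectured that it follows from the Bounded Derivation Depth property:

**Definition 1.** $\mathcal T$ is *BDD* if each query $\Psi(\bar y)$ has a *rewriting*: a union of conjunctive queries $\Psi'(\bar y)$, with equalities allowed, such that for all $D$ and $\bar a$ we have $D,\mathcal T\models\Psi(\bar a)$ exactly when $D\models\Psi'(\bar a)$.

They proved their conjecture for binary signatures and, more generally, for TGDs whose body and head share one variable. Their main tool was a lemma about finite quotients of *Very Treelike DAGs*. They also applied it to guarded theories, which they re-encoded over a binary signature. Later, Larroque, Ostropolski-Nalewaja and Thomazo [12] excluded one kind of counterexample to the conjecture, and Ostropolski-Nalewaja and Thomazo [15] showed that bounded treewidth does not imply FC.

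We ask how small the finite models of [8] can be made. No bound is stated there. For guarded theories of arity above two, the bounds we know of are doubly exponential in the query, even when the theory is fixed. For instance, Theorem 1.2 of [3] gives $2^{n^{O(n^2)}}$ for a query of size $n$. For graphs, short cycles can be removed using Cayley graphs of large girth [16], which suggests a single exponential. The answer turns out to lie in between, with a different growth rate for each arity.

Our upper bounds handle all queries of a given size at once, as Rosati's models do.

**Definition 2.** A model of $D,\mathcal T$ is *$n$-faithful* if every query with at most $n$ atoms which holds in it is entailed by $D,\mathcal T$.

The *width* of a theory is the largest number of variables shared by the body and the head of one of its existential TGDs. Datalog rules do not count. Our rules have a single atom in the head, so a theory of arity $w$ has width at most $w-1$.

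**Theorem 1 (The lower bound).** *For each $k\ge1$ there is a set $\mathcal T_k$ of $O(k)$ inclusion dependencies, of arity $k+1$ and width $k$, such that the following holds for every $r\ge k$.*

*(a) For a fixed database with one atom, there is a constant-free query $Q_r$ with at most $12kr$ atoms which is not entailed, and all of whose countermodels have at least $2^{\binom rk}$ elements.*

*(b) For each $m\ge 1$ there is a database with $m$ atoms all of whose $12kr$-faithful models have at least $m\cdot2^{\binom rk}$ elements.*

Inclusion dependencies are both guarded and BDD [6]. The bound is matched by the next theorem.

**Theorem 2 (The upper bound).** *Let $k\ge1$ and let $\mathcal T$ have width at most $k$. Assume that (i) $\mathcal T$ is frontier-guarded, or (ii) $\mathcal T$ is BDD and $k=1$. Then there is a number $c$, depending only on $\mathcal T$ and its signature, such that for each $D$ and each $n\ge1$ there is an $n$-faithful model of $D,\mathcal T$ with at most $|D|\cdot2^{cn^k}$ elements.*

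So the best possible bound is $2^{\Theta(n)}$ for the main theorem of [8], and $2^{\Theta(n^{w-1})}$ for guarded theories of arity $w\ge2$. For faithful models the factor $|D|$ is needed too.

Theorem 1 is proved in Section 2. In Section 3 we state a quantitative counterpart of the Main Lemma of [8]. We derive Theorem 2 from it in Section 4, and prove the lemma in Section 5. Section 6 discusses consequences and limitations.

### 1.1 Rules and the Skolem chase – preliminaries

A theory comes with a finite signature $\Sigma$ of relation symbols and constants. It is a finite set of *datalog rules* $\Psi(\bar x,\bar y)\Rightarrow\alpha(\bar y)$ and *TGDs* $\Psi(\bar x,\bar y)\Rightarrow\exists z\,\alpha(\bar y,z)$. Here $\Psi$ is a nonempty conjunction of atoms and $\alpha$ is one atom. This is the format of [8]; see Section 6.2 for larger heads.

The tuple $\bar y$ of variables common to the body and the head is the *frontier*. A rule is *guarded* if some body atom contains all the body variables. It is *frontier-guarded* [1] if some body atom, called the *guard*, contains the frontier. A theory is guarded or frontier-guarded if all its rules are. An *inclusion dependency* is a constant-free rule with one body atom and with no variable repeated inside an atom.

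A database $D$ is a nonempty finite set of atoms over the relations of $\Sigma$, and $|D|$ is the number of its atoms. By *constants* we mean the elements of $D$ together with the constants of $\Sigma$. Queries are conjunctive, may mention constants, and are Boolean unless free variables are shown.

We use the Skolem chase. Each TGD $\rho$ has its own function symbol $f_\rho$. Starting from $D$, we apply all the rules in stages. When a TGD $\rho$ is applied with frontier values $\bar a$, the witness is the term $f_\rho(\bar a)$. Such terms are *nulls*, and $\alpha(\bar a,f_\rho(\bar a))$ is the *birth atom* of the null.

The union of the stages, $Chase(D,\mathcal T)$, is a model of $D,\mathcal T$. Every homomorphism from $D$ to a model of $\mathcal T$ which fixes the constants of $\Sigma$ extends to the chase. In particular, a query is entailed exactly when it holds in the chase.

## 2 Trees on a stack

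### 2.1 The idea behind both bounds

In a theory of width $k$, a null has at most $k$ parents, namely the nulls among its arguments. A query of size $O(r)$ can inspect the ancestors within $r$ steps. One might expect about $k^r$ of them. But for a guarded theory the parents form a clique, and then there are at most $\binom{r+k}{k}$. This is the tight bound on weak coloring numbers of graphs of treewidth $k$, due to Grohe, Kreutzer, Rabinovich, Siebertz and Stavropoulos [10].

We show that, in the worst case, an element of a finite countermodel has to store a constant number of bits per ancestor, and that this is enough. For the lower bound we write independent bits into $\Omega(r^k)$ ancestors. We then give one short query which becomes true if two elements with different bits are identified. For the upper bound we identify elements whose ancestors look alike up to distance $O(n)$.

### 2.2 The theory $\mathcal T_k$

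The theory builds binary trees from the leaves up, keeping the roots of finished subtrees on a stack of height at most $k$. This is how expressions are evaluated with few registers [7].

The atom $S_j(x_1,\dots,x_j)$ describes a stack with top $x_j$. The atoms $L(z,x)$ and $R(z,x)$ say that $x$ is the left or the right son of $z$, and $B_b(z)$ says that $z$ carries the bit $b$. Below $\bar x=x_1,\dots,x_j$, and a list of atoms in a head stands for one rule per atom.

**Push** ($1\le j<k$):
$$S_j(\bar x)\Rightarrow\exists z\,S_{j+1}(\bar x,z).$$

**Extend** ($1\le j\le k$, $b\in\{0,1\}$):
$$S_j(\bar x)\Rightarrow\exists z\,U^b_j(\bar x,z),\qquad U^b_j(\bar x,z)\Rightarrow S_j(x_1,\dots,x_{j-1},z),\ L(z,x_j),\ B_b(z).$$

**Join** ($2\le j\le k$):
$$S_j(\bar x)\Rightarrow\exists z\,J_j(\bar x,z),\qquad J_j(\bar x,z)\Rightarrow S_{j-1}(x_1,\dots,x_{j-2},z),\ L(z,x_{j-1}),\ R(z,x_j).$$

**Edges:**
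$$L(x,y)\Rightarrow G(x,y),\ H(x,y),\ H(y,x),\qquad R(x,y)\Rightarrow G(x,y).$$

Let $D_m=\{S_1(a_1),\dots,S_1(a_m)\}$.

**Lemma 1.** *In $Chase(D_m,\mathcal T_k)$ each element has at most one left son, at most one right son and at most one bit. Its sons are its proper subterms. From any element to any element there is at most one directed $G$-path.*

*Proof.* The atoms of $U^b_j$ and $J_j$ are birth atoms of their last arguments. So the sons and the bit of an element are determined by its outermost function symbol and its arguments. This gives the first two claims.

Let $tr(x)$ be the set of elements reachable from $x$ by $G$-paths, including $x$. Call $x$ *good* if each of them is reachable by only one path. We show, by induction on the stages, that in each atom $S_j(x_1,\dots,x_j)$ all the $x_i$ are good and the sets $tr(x_i)$ are pairwise disjoint.

This holds in $D_m$. A witness $z$ created for $S_j(\bar x)$ is not a subterm of any $x_i$, so it lies in no $tr(x_i)$. The set $tr(z)$ is $\{z\}$ for Push, $\{z\}\cup tr(x_j)$ for Extend, and the disjoint union $\{z\}\cup tr(x_{j-1})\cup tr(x_j)$ for Join. In each case $z$ is good and the new stack has the required property. Finally, every element occurs on some stack. □

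### 2.3 The query

Fix $r\ge k$ and let $\ell=2r+k$. An *address* is a word
$$L^{2i_1}R\,L^{2i_2}R\cdots R\,L^{2i_k},\qquad i_1,\dots,i_k\ge1,\quad i_1+\dots+i_k\le r.$$
There are $\binom rk$ addresses, and each is shorter than $\ell$.

We would like the query to say that the same address leads from some $y$ both to bit 0 and to bit 1. The two walks must therefore use the same exponents. We compare them by paths of equal length from a common point, a device in the spirit of Lutz's lower bounds [13].

Write $P^s(x,x')$ for a directed path of $s$ atoms of $P$ from $x$ to $x'$, with fresh inner variables. The query $Q_r$ consists of the following atoms, where $s_1$ and $t_1$ both denote the variable $y$:

- $H^{2r}(s_j,u_j)$ and $H^{2r}(t_j,v_j)$, for $1\le j\le k$;
- $G^{\ell}(z_j,u_j)$ and $G^{\ell}(z_j,v_j)$, for $1\le j\le k$;
- $R(u_j,s_{j+1})$ and $R(v_j,t_{j+1})$, for $1\le j<k$;
- $B_0(u_k)$ and $B_1(v_k)$.

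It has $8kr+2k^2+2k\le12kr$ atoms.

**Lemma 2.** *$Q_r$ is false in $Chase(D_m,\mathcal T_k)$.*

*Proof.* Suppose it has a satisfying valuation, and identify the variables with their values. By Lemma 1, each $x$ starts a unique maximal $L$-path. Let $end(x)$ be the last element of this path. Elements joined by an $H$-atom have the same $end$.

Assume $s_j=t_j$, which is true for $j=1$. Then $end(u_j)=end(v_j)$. We get two $G$-paths from $z_j$ to this element. After $\ell$ steps one of them is at $u_j$ and the other is at $v_j$. By Lemma 1 the paths coincide, so $u_j=v_j$. If $j<k$, the uniqueness of right sons gives $s_{j+1}=t_{j+1}$.

By induction $u_k=v_k$. This element has two bits, contrary to Lemma 1. □

### 2.4 Proof of Theorem 1

Let $W$ consist of all the words $\omega$ and $\omega L$, where $\omega$ is a prefix of an address. We view $W$ as a binary tree rooted at the empty word. Each word of $W$ has at most $k-1$ letters $R$. A node with a right son also has a left son, and an address has a left son only.

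**Example 1.** For $k=2$ the tree $W$ is a comb. Its spine and its teeth are $L$-paths of length $O(r)$, and each tooth is attached by an $R$-edge. The $\binom r2$ addresses lie on the teeth. The stack needs one cell for the spine and one for the current tooth.

Let $M$ be any model of $D_m,\mathcal T_k$, and let $\beta$ assign a bit to each address. A *$\beta$-copy* of a subtree of $W$ is a map from it to $M$ which preserves the $L$- and $R$-edges and sends each address $\omega$ into $B_{\beta(\omega)}$. It need not be injective.

**Lemma 3.** *Suppose $\omega\in W$ has $j-1$ letters $R$ and $M\models S_j(\bar c,x)$. Then the subtree at $\omega$ has a $\beta$-copy which sends its leftmost leaf to $x$, and its root to an element $e$ with $M\models S_j(\bar c,e)$.*

*Proof.* We use induction on the height of the subtree. For a leaf take $e=x$. Otherwise the hypothesis for $\omega L$ gives a root $e_L$ with $S_j(\bar c,e_L)$.

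If $\omega$ has no right son, we get $e$ from Extend, using the bit $\beta(\omega)$ if $\omega$ is an address and 0 otherwise.

If $\omega$ has a right son, then $j<k$. Push gives an atom $S_{j+1}(\bar c,e_L,x')$. The hypothesis for $\omega R$ gives a root $e_R$ with $S_{j+1}(\bar c,e_L,e_R)$. Then Join gives $e$. □

Applying Lemma 3 to $S_1(a_i)$, we get a $\beta$-copy of $W$ whose root $e_{i,\beta}$ satisfies $S_1$.

Suppose that $e_{i,\beta}=e_{i,\beta'}$ for some $\beta\ne\beta'$. We show that $M\models Q_r$. By symmetry we may assume $\beta(\omega)=0$ and $\beta'(\omega)=1$ for an address $\omega=L^{2i_1}R\cdots RL^{2i_k}$. Let $y$ be the common root. Follow $\omega$ in the $\beta$-copy, and let $s_j$ and $u_j$ be the elements where its $j$-th block of $L$'s begins and ends. Define $t_j$ and $v_j$ in the same way in the $\beta'$-copy.

The atoms of $R$, $B_0$ and $B_1$ are then satisfied. For $H^{2r}(s_j,u_j)$, walk along the block, and then go back and forth along its last edge $r-i_j$ times. The same works for $H^{2r}(t_j,v_j)$.

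Both $u_j$ and $v_j$ are reached from $y$ by $G$-paths of the same length $\ell_j<\ell$. Since $S_1(y)$ holds, $\ell-\ell_j$ applications of Extend give an element $z_j$ with an $L$-path of length $\ell-\ell_j$ to $y$. This satisfies the remaining atoms, so $M\models Q_r$.

Hence in a countermodel for $Q_r$ the $2^{\binom rk}$ elements $e_{1,\beta}$ are distinct. Together with Lemma 2 this proves (a), for the database $D_1$.

For (b), let $M$ be $12kr$-faithful. Then $Q_r$ fails in $M$, so for each $i$ the elements $e_{i,\beta}$ are distinct. Let $s\le2r+1$ be the depth of the leftmost leaf of $W$. If $e_{i,\beta}=e_{i',\beta'}$ with $i\neq i'$, then $M$ satisfies $\exists y\,(L^s(y,a_i)\wedge L^s(y,a_{i'}))$. This query has at most $12kr$ atoms and, by Lemma 1, is false in the chase. So all the $m\cdot2^{\binom rk}$ roots are distinct. □

## 3 Views and projections

### 3.1 Treelike DAGs with numbered parents

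The following notion is a variant of the Very Treelike DAGs of [8].

**Definition 3.** A *$k$-DAG* is a set $V$, linearly ordered by age so that each element has finitely many older ones. Each $e\in V$ has $d(e)\le k$ distinct *parents* $p_1(e),\dots,p_{d(e)}(e)$. They are all older than $e$, and are listed from the oldest to the youngest. We require that $p_i(e)$ is a parent of $p_j(e)$ whenever $i<j\le d(e)$.

The *table* of $e$ records $d(e)$ and, for all $i<j\le d(e)$, the index $l$ with $p_i(e)=p_l(p_j(e))$.

**Definition 4.** A labeling $\lambda$ of a $k$-DAG is *regular* if:

1. elements with the same label have the same table;
2. if $a$ is the youngest parent of $e$ and $\lambda(a')=\lambda(a)$, then $a'$ is the youngest parent of some $e'$ with $\lambda(e')=\lambda(e)$.

For the rest of this section we fix a $k$-DAG $V$ with a regular labeling $\lambda$.

**Lemma 4.** *If $\lambda(a')=\lambda(p_i(e))$, then there is $e'$ with $\lambda(e')=\lambda(e)$ and $p_i(e')=a'$.*

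*Proof.* We use induction on $e$ along the age order. For $i=d(e)$ this is condition 2. Otherwise let $b$ be the youngest parent of $e$, so that $p_i(e)=p_l(b)$ for some $l$. By induction there is $b'$ with $\lambda(b')=\lambda(b)$ and $p_l(b')=a'$. Condition 2 gives $e'$ with youngest parent $b'$ and with $\lambda(e')=\lambda(e)$. By condition 1, $p_i(e')=p_l(b')=a'$. □

### 3.2 Colors

As in [8], colors keep short directed cycles out of the quotient. Giving different colors to all nearby ancestors would cost a logarithmic factor in the exponent. We avoid it with the following result.

A vertex coloring $\chi$ of a graph is *nonrepetitive* if no simple path $v_0,\dots,v_{2s-1}$, with $s\ge1$, has $\chi(v_i)=\chi(v_{i+s})$ for all $i<s$.

**Theorem (Kündgen and Pelsmajer [11]).** *Every finite graph of treewidth at most $k$ has a nonrepetitive coloring with $4^k$ colors.*

Join each element of $V$ to its parents by undirected edges. Each finite initial segment of $V$ is built by repeatedly attaching a vertex to a clique of at most $k$ vertices, so it has treewidth at most $k$. By König's lemma the whole graph has a nonrepetitive coloring $\chi$ with $4^k$ colors. We fix one.

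### 3.3 Views, and how many there are

For a word $u=i_1\cdots i_s$ over $\{1,\dots,k\}$ let $e\cdot u=p_{i_s}(\cdots p_{i_1}(e)\cdots)$. Put $view_e(u)=(\lambda(e\cdot u),\chi(e\cdot u))$ if $e\cdot u$ is defined, and $view_e(u)=\bot$ otherwise.

**Definition 5.** We write $e\equiv_re'$ if $view_e$ and $view_{e'}$ agree on all words of length at most $r$.

Identifying elements by their truncated ancestry goes back to Rosati [17]. The relation $\equiv_{r+1}$ refines $\equiv_r$, and we have:

(♠1) If $r\ge1$, $e\equiv_re'$ and $p_i(e)$ is defined, then $p_i(e')$ is defined and $p_i(e)\equiv_{r-1}p_i(e')$.

There are only $\binom{r+k}k$ nondecreasing words of length at most $r$. The next lemma, a labeled version of the bound from [10], says that the other words are redundant.

**Lemma 5.** *If $view_e$ and $view_{e'}$ agree on all nondecreasing words of length at most $r$, then $e\equiv_re'$.*

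*Proof.* Order the words by length and then lexicographically, and use induction. A word $u$ which is not nondecreasing has the form $v\,i\,j\,v'$ with $i>j$. The two views agree on $v$ and on $vi$. So $e\cdot vij$ and $e'\cdot vij$ are either both undefined, in which case we are done, or both defined.

In the second case let $b=e\cdot v$ and $a=p_i(b)$. The table of $b$ gives $l$ with $p_j(b)=p_l(a)$. All of $p_1(b),\dots,p_j(b)$ are parents of $a$, so $l\ge j$.

- If $l=j$, then $p_j(a)=p_j(b)$, and the factor $ij$ can be replaced by $j$.
- If $l>j$, the table of $a$ gives $l'$ with $p_j(a)=p_{l'}(p_l(a))=p_{l'}(p_j(b))$. The factor $ij$ can then be replaced by $jl'$.

The replacement depends only on the labels at $v$ and $vi$, so it is valid for $e'$ as well. The new word precedes $u$, and the induction hypothesis applies to it. □

### 3.4 Patterns and the Main Lemma

In a quotient by $\equiv_r$ the parent relations hold only approximately. A small piece of such a quotient is described by a pattern.

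**Definition 6.** A *pattern of precision $r$* consists of a finite set $X$, an element $e_x\in V$ for each $x\in X$, and a set of *edges* $(x,i,y)$ with $x,y\in X$. For each edge we require that $p_i(e_x)$ is defined and $p_i(e_x)\equiv_re_y$.

A *solution* is a map $g:X\to V$ with $\lambda(g(x))=\lambda(e_x)$ for each $x$, and $p_i(g(x))=g(y)$ for each edge $(x,i,y)$.

**Lemma 6 (The Main Lemma).** *Every pattern on a set $X$ whose precision is at least $2|X|$ has a solution.*

A solution need not preserve colors. It matters that the precision is linear in $|X|$, since Lemma 5 raises it to the power $k$.

## 4 From the Main Lemma to Theorem 2

In Sections 4.1–4.3 the theory $\mathcal T$ is frontier-guarded, of width at most $k$. Let $\mathcal C=Chase(D,\mathcal T)$, and let $\kappa$ be the largest number of variables in a rule body.

### 4.1 The chase as a $k$-DAG

Order the elements of $\mathcal C$ by their depth as terms, breaking ties arbitrarily, so that the constants are the oldest. There are finitely many terms of each depth.

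For a null $e$, let $bag(e)$ consist of $e$, its arguments and the constants of $\Sigma$. The *parents* of $e$ are the nulls among its arguments, and $K(e)$ is the set of constants in $bag(e)$. Let $desc(e)$ be the set of nulls of $\mathcal C$ which have $e$ as a proper subterm.

**Lemma 7.**

*(i) If $a$ and a null $b$ occur as arguments of one atom of $\mathcal C$, and $a$ is older than $b$, then $a\in bag(b)$.*

*(ii) The nulls form a $k$-DAG. If $p$ is the youngest parent of $e$, then $bag(e)\setminus\{e\}\subseteq bag(p)$.*

*(iii) Let $a$ be a null. If an atom has an argument in $desc(a)$, then its youngest argument is in $desc(a)$, and all its arguments are in $desc(a)\cup bag(a)$.*

*(iv) For each null $e$ there is an atom $\delta\in D$ such that every constant occurring anywhere in the term $e$ belongs to $\Sigma$ or occurs in $\delta$.*

*Proof.* (i) We use induction on the stages. Each argument of a derived atom is an argument of the guard, a constant of $\Sigma$, or the witness. The witness, if there is one, is the youngest argument and has all the others in its bag. Constants of $\Sigma$ are in every bag. Pairs from the guard are covered by the induction hypothesis.

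(ii) Apply (i) to the birth atom of $e$.

(iii) Let $e$ be the youngest argument. By (i) all the arguments are in $bag(e)$, and hence $e\in desc(a)$. It remains to show that $bag(e)\subseteq desc(a)\cup bag(a)$ for each $e\in desc(a)$, which we do by induction along the age order. Some parent of $e$ has $a$ as a subterm. By (ii), so does the youngest parent $p$. Thus $p=a$ or $p\in desc(a)$, and we finish using $bag(e)\subseteq\{e\}\cup bag(p)$.

(iv) A constant occurring at any depth in a derived atom belongs to $\Sigma$ or occurs, at some depth, in the guard. By induction on the stages, each atom of $\mathcal C$ has a suitable $\delta$. Take the one for the birth atom of $e$. □

### 4.2 The chase is regular

For a null $e$ with $d$ parents, let $tp(e)$ be the set of queries $\psi(y_0,\dots,y_d)$ which have at most $\kappa$ quantified variables, mention only constants from $K(e)$, and satisfy
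$$\mathcal C\models\psi(e,p_1(e),\dots,p_d(e)).$$
Not all the free variables have to occur in $\psi$. These are the positive types of [8], taken for a whole bag. Let $\lambda(e)$ consist of the table of $e$, the set $K(e)$ and the type $tp(e)$.

It is well known that in a guarded chase the type of a bag determines what grows from it [5]. We need the following version of this fact.

**Lemma 8.** *The labeling $\lambda$ is regular.*

*Proof.* Only condition 2 needs a proof. Let $\lambda(a)=\lambda(a')$ and put $Z=desc(a)\cup bag(a)$. Call an atom of $\mathcal C$ *inner* if it has an argument in $desc(a)$. By Lemma 7(iii), all arguments of an inner atom lie in $Z$.

Define a map $\varphi$ from $Z$ to terms. It sends $a$ to $a'$, sends $p_i(a)$ to $p_i(a')$, and fixes $K(a)$. On $desc(a)$ it is given by $\varphi(f_\rho(\bar t))=f_\rho(\varphi(\bar t))$. We first show:

(♠2) Let $A$ be a finite set of atoms of $\mathcal C$ with at most $\kappa$ elements outside $Z$. Suppose $\varphi$ sends the inner atoms of $A$ to atoms of $\mathcal C$. Then some extension of $\varphi$ sends all of $A$ to atoms of $\mathcal C$.

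Indeed, take the atoms of $A$ which are not inner. Replace $a,p_1(a),p_2(a),\dots$ by $y_0,y_1,y_2,\dots$, and replace the elements outside $Z$ by quantified variables. The resulting query is in $tp(a)=tp(a')$. Its witnesses at $a'$ define the extension. The extension may move constants outside $K(a)$, but it fixes those of $\Sigma$.

Next we show, by induction on the stages, that $\varphi$ sends every inner atom $\alpha$ to an atom of $\mathcal C$. Such an $\alpha$ is not in $D$, so it was derived by some rule from an earlier instance $A$ of the body. The frontier values $\bar b$ are arguments of $\alpha$, so they lie in $Z$. By the induction hypothesis and (♠2), the body also holds with frontier values $\varphi(\bar b)$. The rule then derives $\varphi(\alpha)$. For a TGD $\rho$ this uses the fact that the witness $f_\rho(\bar b)$ is the youngest argument of $\alpha$. It therefore lies in $desc(a)$ and is sent to $f_\rho(\varphi(\bar b))$.

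Now let $a$ be the youngest parent of $e$, and put $e'=\varphi(e)$. The birth atom of $e$ is inner, so $e'$ is a null of $\mathcal C$. The arguments of $e'$ occupy the same positions in $bag(a')$ as those of $e$ occupy in $bag(a)$. Hence $a'$ is the youngest parent of $e'$, $K(e')=K(e)$, and $p_i(e')=\varphi(p_i(e))$ for all $i$. These positions and the table of $a$ determine the table of $e$, so $e$ and $e'$ have the same table.

Finally, take a query in $tp(e)$. Its constants lie in $K(e)\subseteq K(a)$, and its free variables take values in $Z$. Applying (♠2) to a satisfying instance shows that the query is in $tp(e')$. The map defined in the same way from $a'$ to $a$ sends $e'$ to $e$, which gives the opposite inclusion. □

### 4.3 Proof of Theorem 2(i)

Let $w$ be the largest arity in $\Sigma$, and let $N=\max(\kappa,wn)$. Let $h$ fix the constants and send each null to its $\equiv_{2N+1}$-class. Our model is
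$$M=\{h(\alpha):\alpha\text{ is an atom of }\mathcal C\}.$$
It contains $D$.

**$M$ is small.** Group the nulls according to a choice of the atom $\delta$ in Lemma 7(iv). If $e$ is in the group of $\delta$, then the labels of $e$ and of its ancestors mention only constants of $\delta$ and $\Sigma$. The number of such labels is bounded by some $t$ depending only on $\mathcal T$ and $\Sigma$. By Lemma 5 there are at most
$$|D|\cdot(4^kt+1)^{\binom{2N+1+k}{k}}$$
classes. There are at most $w|D|+|\Sigma|$ constants. Since $N=O(n)$, the total is at most $|D|\cdot2^{cn^k}$.

**$M$ is $n$-faithful.** Let $X$ be any set of at most $N$ classes, and choose a representative $e_x$ of each $x\in X$. Put in an edge $(x,i,y)$ whenever some null $e$ has $h(e)=x$ and $h(p_i(e))=y$. By (♠1) this is a pattern of precision $2N$. By Lemma 8 and the Main Lemma it has a solution $g$, which we extend by the identity on constants. We claim:

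(♠3) Let $\alpha$ be an atom of $\mathcal C$ all of whose nulls have their classes in $X$, and let $\bar b$ be a tuple of arguments of $\alpha$. Let $\psi(\bar y)$ be a query over $\Sigma$ with at most $\kappa$ quantified variables. Then $\mathcal C\models\psi(\bar b)$ if and only if $\mathcal C\models\psi(g(h(\bar b)))$.

If $\alpha$ has no nulls, the two tuples are equal. Otherwise let $e$ be its youngest argument and let $e^*=g(h(e))$. Then $\lambda(e^*)=\lambda(e_{h(e)})=\lambda(e)$. By Lemma 7(i), each entry of $\bar b$ is $e$, a constant in $K(e)$, or some $p_i(e)$. In the last case $(h(e),i,h(p_i(e)))$ is an edge, so $g(h(p_i(e)))=p_i(e^*)$. The two sides of (♠3) thus ask whether the same query belongs to $tp(e)$ and to $tp(e^*)$. These sets are equal, which proves the claim.

Taking $\psi$ atomic, we see that $g$ sends every atom of $M$ over $X$ and the constants to an atom of $\mathcal C$. A valuation satisfying a query with at most $n$ atoms in $M$ uses at most $N$ classes. Let $X$ be the set of these classes. Composing the valuation with $g$ then satisfies the query in $\mathcal C$.

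**$M$ satisfies $\mathcal T$.** Let a valuation $\nu$ satisfy a rule body $\Psi(\bar x,\bar y)$ in $M$. Let $X$ be the set of classes it uses, and take $g$ as above. Then $g\circ\nu$ satisfies $\Psi$ in $\mathcal C$.

The valuation $\nu$ sends the guard to $h(\alpha)$ for some atom $\alpha$ of $\mathcal C$. So $\nu(\bar y)=h(\bar b)$ for a tuple $\bar b$ of arguments of $\alpha$. By (♠3), $\mathcal C\models\exists\bar x\,\Psi(\bar x,\bar b)$. Hence the head of the rule holds for $\bar b$ in $\mathcal C$. Applying $h$, it holds for $\nu(\bar y)$ in $M$. □

### 4.4 Proof of Theorem 2(ii)

Let $\mathcal T$ be BDD, of width at most 1. Its datalog rules need not be frontier-guarded. We follow the plan of [8, Section 3]: first supply the witnesses, and then close under the datalog rules. The growth of the query is only linear, in line with the locality of binary BDD theories [14].

For each TGD $\Psi(\bar x,\bar y)\Rightarrow\exists z\,\alpha(\bar y,z)$ of $\mathcal T$ and each disjunct $\psi(\bar y)$ of the rewriting of $\exists\bar x\,\Psi$, form the rule $\psi(\bar y)\Rightarrow\exists z\,\alpha(\bar y,z)$. Eliminate equalities by substitution. Call the resulting theory $\mathcal T'$.

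The frontiers in $\mathcal T'$ have at most one variable, so $\mathcal T'$ is frontier-guarded and has width at most 1. Every model of $\mathcal T$ is a model of $\mathcal T'$, because $\psi$ implies $\exists\bar x\,\Psi$ under $\mathcal T$.

Let $s$ bound the number of atoms in the disjuncts of the rewritings of the atomic queries $P(\bar y)$, for $P\in\Sigma$. By part (i) there is an $sn$-faithful model $M_0$ of $D,\mathcal T'$ with $|D|\cdot2^{O(n)}$ elements, counting the constants of $\Sigma$. Treat $M_0$ as a database, and let $M$ consist of all atoms over these elements which are entailed by $M_0,\mathcal T$.

The structure $M$ contains $D$ and satisfies the datalog rules of $\mathcal T$. Suppose the body of a TGD holds in $M$ with frontier values $\bar b$. Then $M_0,\mathcal T\models\exists\bar x\,\Psi(\bar x,\bar b)$, so some disjunct $\psi(\bar b)$ holds in $M_0$. The corresponding rule of $\mathcal T'$ provides a witness already in $M_0$. Thus $M\models\mathcal T$.

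Now let a query $Q$ with at most $n$ atoms hold in $M$. Each atom of a satisfying instance is entailed, under $\mathcal T$, by at most $s$ atoms of $M_0$. So $A,\mathcal T\models Q$ for a set $A$ of at most $sn$ atoms of $M_0$.

Read $A$ as a query, turning into variables all its elements except the constants of $D$ and $\Sigma$. This query holds in $M_0$, so it is entailed by $D,\mathcal T'$, and hence by $D,\mathcal T$. Every model of $D,\mathcal T$ therefore receives a homomorphism from $A$ which fixes those constants. It extends to $Chase(A,\mathcal T)$, so the model satisfies $Q$. Thus $M$ is $n$-faithful. □

## 5 Proof of the Main Lemma

The proof refines the normalization of queries from [8, Section 4.1], in which each rewriting step costs one unit of precision. Here every step removes a node of the pattern, so at most $|X|$ units are spent. An edge $(x,i,y)$ is regarded as directed from $x$ to $y$.

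**Lemma 9.** *A pattern of precision $r\ge2|X|$ has no directed cycle, and in particular no loop.*

*Proof.* Otherwise it has a cycle of edges $(x_j,i_j,x_{j+1})$, with indices modulo some $s$, where $1\le s\le|X|$. We go around it twice in $V$. Let $v_0=e_{x_0}$ and $v_{j+1}=p_{i_j}(v_j)$.

We claim that for $j\le2s-1$ the element $v_j$ is defined and $v_j\equiv_{r-j}e_{x_j}$. This holds for $j=0$. If it holds for some $j<2s-1$, then (♠1) gives
$$v_{j+1}\equiv_{r-j-1}p_{i_j}(e_{x_j})\equiv_re_{x_{j+1}}.$$

Each $v_{j+1}$ is older than $v_j$, so $v_0,\dots,v_{2s-1}$ is a simple path. But $\chi(v_j)=\chi(e_{x_j})=\chi(v_{j+s})$ for all $j<s$, which contradicts the choice of $\chi$. □

*Proof of Lemma 6.* We use induction on $|X|$, the empty pattern being trivial. Let the precision be $r\ge2|X|$. The induction hypothesis applies to every pattern with $|X|-1$ nodes and precision $r-1$. By Lemma 9 some $x\in X$ has no incoming edge. There are three cases.

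**Case 1: no edge leaves $x$.** Remove $x$, solve the remaining pattern, and put $g(x)=e_x$.

**Case 2: there are edges $(x,i,y)$ and $(x,i,y')$ with $y\ne y'$.** Then $e_y\equiv_re_{y'}$. Remove $y'$ and replace it by $y$ in all edges. Changing the target of an edge from $y'$ to $y$ loses no precision. Changing its source loses at most one unit, by (♠1). So the new pattern has precision $r-1$. Solve it, and put $g(y')=g(y)$.

**Case 3: some edges leave $x$, and their indices are pairwise distinct.** Let $(x,j,y)$ be the one with the largest index. For each other edge $(x,i,z)$, take from the table of $e_x$ the index $l$ with $p_i(e_x)=p_l(p_j(e_x))$, and add the edge $(y,l,z)$. By (♠1),
$$p_l(e_y)\equiv_{r-1}p_l(p_j(e_x))=p_i(e_x)\equiv_re_z.$$
After removing $x$ and its edges we thus have a pattern of precision $r-1$. Let $g$ be its solution.

We have $\lambda(g(y))=\lambda(e_y)=\lambda(p_j(e_x))$. By Lemma 4 we can choose $g(x)$ with $\lambda(g(x))=\lambda(e_x)$ and $p_j(g(x))=g(y)$. The elements $g(x)$ and $e_x$ have the same table. So for each other edge $(x,i,z)$, with $l$ as above,
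$$p_i(g(x))=p_l(p_j(g(x)))=p_l(g(y))=g(z).$$
No edge enters $x$, so $g$ solves the original pattern. □

## 6 Discussion

### 6.1 The price of a binary encoding

In [8, Section 5.6], guarded theories are turned into binary ones. Our theorems show that such a translation must be expensive if its target is BDD or frontier-guarded.

Fix $k$. Let $\mathcal T'$ be a theory of width at most 1 which is BDD or frontier-guarded, and let $D'$ be a database. Let $Q'_r$ be queries not entailed by $D',\mathcal T'$. Suppose that each countermodel for $Q'_r$ with $s$ elements yields a countermodel for $D_1,\mathcal T_k,Q_r$ with at most $p(s)$ elements, where $p$ is a fixed increasing polynomial. Then
$$2^{\binom rk}\le p\big(|D'|\cdot2^{c|Q'_r|}\big).$$
So $Q'_r$ has $\Omega(r^k)$ atoms, while $Q_r$ has $O(r)$.

The binary theories produced in [8] lie, in general, outside both classes. They contain recursive rules which pass parents from an element to its child, and whose frontiers are not guarded.

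### 6.2 Larger heads

Theorem 2(i) extends to heads with several atoms or several existential variables. Replace $\Psi\Rightarrow\exists z_1\dots z_s\,\Phi(\bar y,\bar z)$ by
$$\Psi\Rightarrow\exists z_1\,A_1(\bar y,z_1),\qquad A_i(\bar y,z_1,\dots,z_i)\Rightarrow\exists z_{i+1}\,A_{i+1}(\bar y,z_1,\dots,z_{i+1})\quad(i<s),$$
with fresh predicates $A_i$. Add datalog rules deriving the atoms of $\Phi$ from $A_s$.

The new rules are frontier-guarded if the old one was. The models of the old theory are exactly the reducts of the models of the new one. So Theorem 2(i) holds whenever each existential head has at most $k+1$ variables. In particular, the bound $2^{O(n^{w-1})}$ covers all single-head guarded theories of arity $w\ge2$.

### 6.3 When the arity grows

Take $r=2k$ in Theorem 1. The theory and the query then have $O(k^2)$ occurrences of symbols, while each countermodel has at least $2^{\binom{2k}k}\ge2^{2^k}$ elements. So when the theory is part of the input, no bound of the form $2^{\mathrm{poly}}$ is possible, even for inclusion dependencies and a database with one atom.

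### 6.4 Where the upper bound stops

We prove no upper bound for BDD theories of width two or more which are not frontier-guarded. There the parents of a null need not form a clique, and both Lemma 5 and Case 3 of the Main Lemma rely on that. Nor do we improve the bound of [3] for arbitrary sentences of the guarded fragment. Our labels come from the chase and do not depend on the query, whereas for a sentence with disjunction the choice of a tree-like countermodel may itself depend on the query.
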